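\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\mass}{\operatorname{mass}}

\title{Hardness of Outlier Rejection:\\ An Elementary Proof by Tensoring, Folding, and Chaining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust estimators in robotics and vision discard a few measurements so that the others can be fitted with small error. Tzoumas, Antonante, and Carlone stated that, even for linear measurements, the least number of measurements to discard cannot be approximated in quasi-polynomial time, unless NP has randomized quasi-polynomial algorithms. Their argument rests on the hardness of variable selection, and through it on the PCP theorem and parallel repetition. We give a self-contained proof that starts from Subset Sum. Its tools are a Vandermonde determinant, a tensor power, and one union bound for random maps. For $m$ measurements and any fixed $\eta>0$, it excludes the factor $m^{1-\eta}$, for any residual bound up to $2^m$, even if the optimal number of outliers is given and the inliers are noiseless.
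\end{abstract}

\section{Introduction}

\emph{Outlier rejection} is the task of deciding which measurements an estimator should ignore. It arises in point cloud registration, two-view geometry, and mapping, where one wrong correspondence can ruin a least squares estimate. Tzoumas, Antonante, and Carlone~\cite{TAC} model the task as \emph{Minimally Trimmed Squares} (MTS). Their main theorem says that linear MTS is inapproximable in quasi-polynomial time.

The theorem appears in two forms. As stated in~\cite{TAC}, it lets the algorithm exceed the optimal number of outliers by a polynomial factor, with residual error $2^{\Omega(\log^{1-\delta}m)}$, where $m$ is the number of measurements. In the appendix of~\cite{TAC}, and in the later version~\cite[Theorem~12]{ATYC}, the two functions trade places. The first form is the harder one to prove, because a residual allowance can be removed by rescaling the data.

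The known routes to such factors over the reals use substantial machinery. The proofs in~\cite{TAC,ATYC} invoke a result of Foster, Karloff, and Thaler~\cite{FKT}, which needs the PCP theorem and parallel repetition. A polynomial gap for sparse real vectors was obtained recently by Hair and Sahai~\cite{HS}, using arithmetization, an algebraic collision bound, and a low-degree test. Section~\ref{sec:related} reviews these works and the sources of our tools.

\textbf{Contributions.} Our first contribution is an elementary proof that covers both forms of the theorem (Section~\ref{sec:hardness}). The only hardness result it uses is the NP-completeness of Subset Sum. It needs no PCP and no low-degree test. A solution of the input is decoded once, by linear algebra, to get a gap of $3/2$. The gap is then enlarged by counting nonzero entries (Section~\ref{sec:tables}).

Our second contribution is a shortcut to the second form. It skips all the hashing and gives a deterministic reduction (Remark~\ref{rem:short}).

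The main reduction is randomized and runs in quasi-polynomial time, as the hypothesis of~\cite{TAC} permits. We do not claim NP-hardness under polynomial-time reductions. Complete proofs are in the Appendix.

\section{Outlier Rejection: The Linear Formulation}

We write $[N]=\{1,\dots,N\}$, and $\|v\|_0$ for the number of nonzero entries of $v$. Logarithms are in base $2$.

\begin{problem}[Linear MTS~\cite{TAC}]\label{pr:mts}
The input consists of rational numbers $y_i$ and rational vectors $a_i$, for $i\in\calM=[m]$, and an outlier-free bound $\epsilon\ge0$. The task is to solve
\begin{equation}\label{eq:mts}
\min_{\calO\subseteq\calM,\;x}\;|\calO|\quad\text{s.t.}\quad
\sum_{i\in\calM\setminus\calO}(y_i-a_i^\top x)^2\le\epsilon,
\end{equation}
where $x$ is a real vector. We denote the optimum by $k^\star$.
\end{problem}

\begin{remark}[Choice of the bound]
In~\cite{TAC} the bound may depend on the inlier set, for instance through its size. This makes no difference for our instances: all bounds with values in $[0,2^m]$ give the same feasible sets $\calO$ (Lemma~\ref{lem:exact}).
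\end{remark}

\section{Linear Outlier Rejection is Inapproximable}\label{sec:hardness}

We recall two notions from~\cite{TAC} and then state the theorem.

\begin{definition}[Approximability]
An algorithm makes MTS \emph{$(\lambda,\epsilon)$-approximable} if, on instances with bound $\epsilon$, it finds a pair $(\calO,x)$ that satisfies the constraint in~\eqref{eq:mts} and has $|\calO|\le\lambda k^\star$. A randomized algorithm must succeed with probability at least $2/3$.
\end{definition}

\begin{definition}[Quasi-polynomial time]
A running time is \emph{quasi-polynomial} if it is $2^{(\log n)^{O(1)}}$ on inputs of size $n$.
\end{definition}

\begin{theorem}[Inapproximability]\label{th:main}
Fix $\eta\in(0,1)$ and a rational-valued function $\epsilon(m)\in[0,2^m]$ computable in time polynomial in $m$. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{\mathrm{poly}\log n})$, no quasi-polynomial algorithm, deterministic or randomized, makes linear MTS $(m^{1-\eta},\epsilon(m))$-approximable. The same holds if the algorithm is given $k^\star$ and is promised that some $x^\star$ fits $m-k^\star$ measurements exactly.
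\end{theorem}

The statement in~\cite{TAC}, where fractional powers count as polynomials, follows with $\lambda_1(m)=m^{1-\eta}$ and $\lambda_2(m)=\epsilon(m)=2^{\Theta(\log^{1-\delta}m)}$. The second form follows by taking $\epsilon(m)$ to be any polynomial. The exponent cannot be raised to $1$: if $k^\star\ge1$, rejecting everything is within a factor $m$, and if $k^\star=0$, least squares solves the problem.

\section{A Sparsity Gap for Table Systems}\label{sec:tables}

The residual vectors of an MTS instance form an affine space, and the outliers of an exact fit are the nonzero residuals. We therefore build a space in which sparse vectors exist only if a given instance of the following NP-complete problem~\cite{Karp} is solvable.

\begin{problem}[Subset Sum]
Given $c\in\mathbb{Z}^n$ and $c_0\in\mathbb{Z}$, decide whether $c^\top z=c_0$ for some $z\in\{0,1\}^n$.
\end{problem}

By padding $c$ with zeros, we assume that all input numbers have at most $n$ bits, and that $n$ is large in terms of $\eta$.

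\begin{definition}[Table system]
A \emph{table} is a real vector indexed by a finite set, its \emph{alphabet}. A \emph{table system} is a linear space of tuples of tables $v=(v_f)_f$, such that all tables of any one $v$ have the same sum, denoted $\mass(v)$. It is specified by homogeneous linear equations with integer coefficients, which may involve auxiliary unknowns. These do not count as entries of $v$. We call $v$ \emph{pure} if every table is a \emph{unit table}, that is, one of its entries is $1$ and the rest are $0$.
\end{definition}

If there are $k$ tables, a vector of nonzero mass has at least $k$ nonzero entries, and a pure vector has exactly $k$.

\begin{theorem}[Sparsity gap]\label{th:gap}
Fix $\eta\in(0,1)$. From a Subset Sum instance one can construct, in randomized time $2^{O(\log^7n)}$, a table system with $k$ tables and $m$ entries in total, and an integer $K\ge m^{1-\eta}k$, such that:
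\begin{enumerate}
\item if the instance is solvable, the system has a pure vector;
\item otherwise, with probability at least $0.9$, every vector of nonzero mass has more than $K$ nonzero entries.
\end{enumerate}
\end{theorem}

The construction has three steps. We describe what each achieves for an unsolvable instance.

\textbf{Tensoring.} We first build $N$ tables whose average support is at least $3/2$. In the $r$-th tensor power, some table then has support at least $(3/2)^r$. This is far from a polynomial gap, for two reasons: there are $N^r$ tables, and their alphabets are large.

\textbf{Folding} deals with the number of tables. In a pure vector built from a solution, each table records $r$ symbols of a string of length $N$. We halve the string $\log N$ times by hashing adjacent symbols. The final tables are indexed only by the hash functions used, so their number does not depend on $r$. Either one of them keeps most of the large support, on a logarithmic scale, or an earlier table has enormous support. In both cases some table has a support that far exceeds the number of tables of its kind.

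\textbf{Chaining} deals with the alphabets. We use the folded system repeatedly, and hash each outcome into a register of fixed size. The support in the register grows much faster than the number of tables, until it is comparable to the size of the register. The large alphabets are paid for only once.

\section{Related Work}\label{sec:related}

\subsection{Hardness of robust estimation and sparse solutions}

Chin, Cai, and Neumann~\cite{CCN} prove hardness results for consensus maximization. For $\epsilon=0$, linear MTS asks for the fewest violated equations in a linear system. Arora, Babai, Stern, and Sweedyk~\cite{ABSS} used probabilistic proof systems to exclude the factor $2^{\log^{1-\delta}m}$ for that problem; see also~\cite{AK}. Foster, Karloff, and Thaler~\cite{FKT} allow a residual in sparse regression. They obtain a polynomial factor under a version of the projection games conjecture.

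Bhattiprolu, Guruswami, Lee, and Ren~\cite{BGLR} reach the factor $2^{\log^{1-\delta}m}$ without PCPs. Building on Austrin and Khot~\cite{AuK}, they linearize quadratic equations, use sparsity to force rank one, and take tensor powers. Our first step follows this plan. Their gadget over the reals is the kernel of a random sign matrix, analyzed by Littlewood--Offord theory. For the affine problem considered here, a Vandermonde determinant suffices.

\subsection{Polynomial factors}

OpenAI~\cite{OAI} proved polynomial-factor hardness of the closest vector problem. Song~\cite{Song} improved the exponent, reaching $m^{1-\eta}$ for the binary nearest codeword problem.

The closest work to ours is that of Hair and Sahai~\cite{HS}. They prove that the sparsest nonzero vector of a subspace, over any field, is NP-hard to approximate within $m^{1-\eta}$. Their reduction is deterministic and runs in polynomial time, so it is stronger than ours, and we do not claim the exponent as new. They also use signed tables, and the fact that an entry which collides with no other cannot cancel. Their analysis bounds collisions by a derivative argument of Kalev and Ta-Shma, follows one label along paths, compares these paths on planes, and applies the low-degree test of Babai, Fortnow, and Lund. These steps give their warm-up result, with a subpolynomial gap, and a further construction gives the polynomial one. Our proof needs none of these steps, because folding and chaining only track how many entries are nonzero.

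\subsection{Sources of the tools}

Signed tables with consistent marginals are the super-assignments of Dinur, Kindler, Raz, and Safra~\cite{DKRS}. Lemma~\ref{lem:hash} adapts to tuples the standard unique-neighbor property of random expanders, familiar from coding~\cite{SS} and sparse recovery~\cite{BGIKS}. Hashing along a tree, with one function per level, goes back to Wegman and Carter~\cite{WC}. Chaining is in the spirit of the state compression of Raz and Reingold~\cite{RR} and of Umans's gap amplification by dispersers~\cite{Umans}. Its bookkeeping is that of Kraft's inequality.

\section{Conclusion}

We proved the inapproximability of linear MTS directly from Subset Sum, with factor $m^{1-\eta}$ and any residual bound up to $2^m$. The proof is short because the complexity hypothesis tolerates a quasi-polynomial overhead, which chaining makes negligible relative to $m$. It would be interesting to reach the polynomial running time of~\cite{HS} by a similar counting argument.

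\appendices

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

We deduce Theorem~\ref{th:main} from Theorem~\ref{th:gap}, which is proved in Appendix~\ref{app:gap}. Each table entry becomes one measurement.

\begin{lemma}[From tables to measurements]\label{lem:exact}
Given a table system with $m$ entries that has a vector of mass $1$, one can compute in polynomial time integer data $(y_i,a_i)_{i\in\calM}$ such that, for each $\calO\subseteq\calM$, the following are equivalent:
\begin{enumerate}
\item[(a)] some vector of mass $1$ vanishes outside $\calO$;
\item[(b)] some $x$ has $y_i=a_i^\top x$ for all $i\notin\calO$;
\item[(c)] some $x$ has $\sum_{i\notin\calO}(y_i-a_i^\top x)^2\le2^m$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
By Gaussian elimination, parametrize the vectors of mass $1$ as $y-Ax$, with $y$ and $A$ rational, and let $a_i^\top$ be the rows of $A$. Then (a) and (b) are equivalent. Condition (b) is unchanged when $y$ or $A$ is multiplied by a nonzero number, so we may take both to be integral. Let $H\ge1$ be an integer bounding the absolute values of the entries of $A$.

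Suppose (b) fails. Delete the rows in $\calO$ to get $y'$ and $A'$, and let $B$ consist of a maximal independent set of columns of $A'$. The squared distance from $y'$ to the range of $A'$ is
\[
\frac{\det\big([B\;y']^\top[B\;y']\big)}{\det(B^\top B)}\ge\frac{1}{(mH^2)^m},
\]
since the numerator is a positive integer and Hadamard's inequality bounds the denominator. Now replace $y$ by $(2mH)^my$. All these squared distances become at least $(4m)^m>2^m$, so (c) implies (b). The converse is immediate.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Suppose the approximation algorithm exists. Given a Subset Sum instance, construct the system of Theorem~\ref{th:gap}, and reject if it has no vector of mass $1$. Otherwise apply Lemma~\ref{lem:exact}. Run the algorithm on the resulting data with bound $\epsilon(m)$, supplying $k$ as the value of $k^\star$, and stop it if it exceeds its time bound. Accept if and only if it returns a set $\calO$ that has $|\calO|\le K$ and satisfies (b), which we check by Gaussian elimination.

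If the instance is solvable, there is a pure vector, and no vector of mass $1$ is sparser. By Lemma~\ref{lem:exact}, $k^\star=k$ and some $x^\star$ fits $m-k$ measurements exactly. Both promises hold, so with probability at least $2/3$ the algorithm returns a set that satisfies (c) and has size at most $m^{1-\eta}k\le K$. We then accept.

If the instance is unsolvable, then with probability at least $0.9$ no set of size at most $K$ satisfies (a). We then reject, whatever the algorithm returns.

A composition of quasi-polynomial bounds is quasi-polynomial. Hence Subset Sum, and with it all of NP, lies in $\mathrm{BPTIME}(n^{\mathrm{poly}\log n})$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:gap}}\label{app:gap}

Let $N=2^d$ be the power of two with $2n^2\le N<4n^2$, and let $C=\lceil7/\eta\rceil$. Implied constants may depend on $C$.

For a table $v$ on $\Omega$ and a map $h:\Omega\to\Sigma$, define the table $hv$ on $\Sigma$ by
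\[
(hv)(b)=\sum_{a:\,h(a)=b}v(a).
\]
This operation is linear, preserves the sum, takes unit tables to unit tables, and satisfies $\|hv\|_0\le\|v\|_0$. For a table on $\Omega^r$, we apply $h$ to each of the $r$ symbols and again write $hv$.

\subsection{Tensoring}

Take a prime $p$ with $N<p\le2N$. For $t\in[N]$, define two vectors in $\{0,\dots,p-1\}^n$:
\[
\alpha_t=(t^{i}\bmod p)_{0\le i<n},\qquad
\beta_t=(t^{nj}\bmod p)_{0\le j<n}.
\]
Modulo $p$, the entries of $\alpha_t\beta_t^\top$ are $1,t,\dots,t^{n^2-1}$. Any $n^2$ of these matrices are linearly independent over $\R$: written as rows, they form an integer matrix whose determinant is, modulo $p$, a nonzero Vandermonde determinant.

The system $V$ has tables $v_1,\dots,v_N$ on the alphabet $\Sigma_0=\{0,\dots,np\}^2$, and auxiliary unknowns $z_0\in\R$, $z\in\R^n$, $Z\in\R^{n\times n}$. Its equations are $c^\top z=c_0z_0$, $Z_{ii}=z_i$ for all $i$, and, for all $t\in[N]$,
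\begin{equation}\label{eq:moments}
\sum_{(a,b)\in\Sigma_0}\!\!v_t(a,b)\,(1,a,b,ab)
=(z_0,\alpha_t^\top z,\beta_t^\top z,\alpha_t^\top Z\beta_t).
\end{equation}
In particular, $\mass(v)=z_0$. A Subset Sum solution $z$ gives a pure vector: take $z_0=1$ and $Z=zz^\top$, and let $v_t$ be the unit table at
\begin{equation}\label{eq:label}
\ell(t)=(\alpha_t^\top z,\beta_t^\top z).
\end{equation}

The tensor power $V^{\otimes r}$ consists of the arrays indexed by $([N]\times\Sigma_0)^r$ in which every axis-parallel line belongs to $V$. Such an array has one table on $\Sigma_0^r$ for each $\mathbf t=(t_1,\dots,t_r)\in[N]^r$. These tables have equal sums, as one sees by changing one $t_i$ at a time. The tensor power of the pure vector above is pure, and its table $\mathbf t$ is the unit table at $(\ell(t_1),\dots,\ell(t_r))$.

\begin{lemma}[Tensoring]\label{lem:tensor}
If the instance is unsolvable, every $v\in V^{\otimes r}$ of nonzero mass has $\|v\|_0\ge(3N/2)^r$. In particular, one of its tables has at least $(3/2)^r$ nonzero entries.
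\end{lemma}

\begin{IEEEproof}
Let $r=1$, and scale $v$ to have mass $1$. If $\|v_t\|_0=1$, then $v_t$ is a unit table, and~\eqref{eq:moments} gives $\alpha_t^\top(Z-zz^\top)\beta_t=0$. If this held for $n^2$ values of $t$, linear independence would give $Z=zz^\top$. Then $z_i=z_i^2$ for all $i$ and $c^\top z=c_0$, so $z$ would be a solution. No table is zero, and therefore $\|v\|_0\ge2N-n^2\ge3N/2$.

For $r>1$, fixing the first index in $[N]\times\Sigma_0$ gives a slice that belongs to $V^{\otimes(r-1)}$. The vector of the masses of these slices is a sum of lines along the first axis, so it belongs to $V$. Its mass is $\mass(v)\ne0$. Hence at least $3N/2$ slices have nonzero mass, and induction applies to each of them.
\end{IEEEproof}

\begin{remark}[Shortcut to the second form]\label{rem:short}
The system $V^{\otimes r}$ has $N^r$ tables and $m=2^{O(dr)}$ entries, and its gap is $(3/2)^r$. For $r=d^{\lceil1/\delta\rceil}$ we have $\log m=O(r^{1+\delta})$, so the gap is $2^{\Omega(\log^{1-\delta}m)}$. Using this system in Appendix~\ref{app:main}, with $K=(3N/2)^r-1$, already proves the form of the theorem argued in the appendix of~\cite{TAC}. This reduction is deterministic.
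\end{remark}

\subsection{Hashing without cancellation}

Table entries can be negative, so entries that are hashed together can cancel. The next lemma controls this in both remaining steps.

\begin{lemma}[Hashing]\label{lem:hash}
Let $r,L\ge1$ be integers, and let $\Omega,\Sigma$ be finite sets with $|\Omega|\le2^{N-5}$ and $|\Sigma|\ge2^{16r}rL$. Choose maps $h_1,\dots,h_N:\Omega\to\Sigma$ independently and uniformly. With probability at least $30/31$, for every table $v$ on $\Omega^r$ with $\|v\|_0\le L$ there is an $s\in[N]$ such that $\|h_sv\|_0\ge\|v\|_0/2$.
\end{lemma}

\begin{IEEEproof}
Fix $T\subseteq\Omega$ of size $j$, where $1\le j\le rL$. Reveal the $Nj$ values $h_s(a)$, $a\in T$, one at a time. Call a value a \emph{repeat} if it equals an earlier value of the same map. Given the past, each value is a repeat with probability at most $j/|\Sigma|\le2^{-16r}$. A union bound over the positions of the repeats shows that $Nj/(8r)$ or more occur with probability at most $2^{Nj}2^{-2Nj}$. Summing over $T$ gives at most $\sum_{j\ge1}|\Omega|^j2^{-Nj}\le1/31$. Assume from now on that none of these events occurs.

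A class of $q\ge2$ symbols with a common image accounts for $q-1\ge q/2$ repeats. Thus, for each $T$ as above, there are at most $Nj/(4r)$ pairs $(s,a)$ such that $a\in T$ collides under $h_s$ with another member of $T$. So some $a\in T$ has such a collision for at most $N/(4r)$ values of $s$.

Given $v$, start with the at most $rL$ symbols that occur in its support, and remove such a symbol repeatedly. This orders the symbols so that each collides with a \emph{later} one for at most $N/(4r)$ values of $s$. Call a tuple in the support \emph{good for $s$} if none of its $r$ symbols collides with a later symbol under $h_s$. Each tuple is good for at least $3N/4$ values of $s$. Hence, for some $s$, at least $3/4$ of the support is good.

Good tuples have distinct images, since each collision class has only one last symbol. Each of the other tuples shares its image with at most one good tuple. So at least a fraction $3/4-1/4$ of the tuples in the support share their image with no other. Each of these gives a nonzero entry of $h_sv$.
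\end{IEEEproof}

\subsection{Folding}

We now give each table a \emph{price}, which is slightly larger than the number of tables of its kind.

\begin{lemma}[Folding]\label{lem:fold}
One can construct, in randomized time $2^{O(d^7)}$, a table system $W$ with $S$ entries in total, where $N\le S\le2^{O(d^7)}$, and an integer price $P_f\in[2,S]$ for each table $f$, such that
\begin{equation}\label{eq:kraft}
\sum_f\frac1{P_f}\le\frac1{2N}.
\end{equation}
If the instance is solvable, $W$ has a pure vector. Otherwise, with probability at least $30/31$, every $w\in W$ of nonzero mass has a table $f$ with $\|w_f\|_0\ge P_f^{C+1}$.
\end{lemma}

\begin{IEEEproof}
\emph{a) Construction.} Let $r=d^3$. We use an alphabet $\Sigma\supseteq\Sigma_0$, whose size is fixed below, and random maps $h_1,\dots,h_N:\Sigma^2\to\Sigma$. For each $0\le j\le d$ and each sequence $\sigma\in[N]^j$, introduce
\begin{itemize}
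\item a table $v_{\sigma,\mathbf t}$ on $\Sigma^r$ for each $\mathbf t\in[N/2^j]^r$;
\item if $j<d$, a table $u_{\sigma,\mathbf t}$ on $(\Sigma^2)^r$ for each $\mathbf t\in[N/2^{j+1}]^r$.
\end{itemize}
Require that the tables $v_{\emptyset,\mathbf t}$ vanish outside $\Sigma_0^r$ and form a vector of $V^{\otimes r}$. For $\mathbf e\in\{0,1\}^r$, let $\pi_{\mathbf e}:(\Sigma^2)^r\to\Sigma^r$ select component $e_i$ of the $i$-th pair, the components being numbered $0$ and $1$. The other equations are
\begin{equation}\label{eq:fold}
\pi_{\mathbf e}u_{\sigma,\mathbf t}=v_{\sigma,2\mathbf t-\mathbf e},
\qquad
h_su_{\sigma,\mathbf t}=v_{\sigma s,\mathbf t},
\end{equation}
for every table $u_{\sigma,\mathbf t}$, every $\mathbf e$, and every $s\in[N]$. Here $\sigma s$ is $\sigma$ followed by $s$. These equations force all tables to have the same sum.

\emph{b) Parameters.} The number of tables is $Q\le2(d+1)N^{d+r}=2^{O(d^4)}$, and it does not depend on $\Sigma$. The $N^d$ tables with $j=d$ are the \emph{roots}. Give each root the price $4N^{d+1}$, and every other table the price $4NQ$. Each of the two kinds contributes at most $1/(4N)$ to~\eqref{eq:kraft}.

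Put $L=(4NQ)^{C+1}$, so that $L\ge P_f^{C+1}$ for all $f$. Let $|\Sigma|$ be the least power of two that is at least $2^{16r}rL$. Then $|\Sigma|=2^{O(d^4)}$, and $L\le S\le Q|\Sigma|^{2r}=2^{O(d^7)}$. The equations can also be written down in time $2^{O(d^7)}$. For large $n$ we have $|\Sigma|\ge|\Sigma_0|$ and $|\Sigma|^2\le2^{N-5}$, so Lemma~\ref{lem:hash} applies with $\Omega=\Sigma^2$.

\emph{c) Solvable instances.} Start from the string $\ell_\emptyset=\ell$ in~\eqref{eq:label}, and halve it repeatedly:
\[
\ell_{\sigma s}(t)=h_s\big(\ell_\sigma(2t),\ell_\sigma(2t-1)\big).
\]
Let $v_{\sigma,\mathbf t}$ be the unit table at $(\ell_\sigma(t_i))_{i\in[r]}$. Let $u_{\sigma,\mathbf t}$ be the unit table at the tuple of pairs $(\ell_\sigma(2t_i),\ell_\sigma(2t_i-1))_{i\in[r]}$. All the equations hold.

\emph{d) Unsolvable instances.} Assume the conclusion of Lemma~\ref{lem:hash}, and take a vector of nonzero mass. If some table has more than $L$ nonzero entries, we are done, so suppose none does. Consider a table $v_{\sigma,\mathbf t'}$ that is not a root, and write $\mathbf t'=2\mathbf t-\mathbf e$. By~\eqref{eq:fold} and Lemma~\ref{lem:hash}, there is an $s$ with
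\[
\|v_{\sigma s,\mathbf t}\|_0\ge\tfrac12\|u_{\sigma,\mathbf t}\|_0\ge\tfrac12\|v_{\sigma,\mathbf t'}\|_0.
\]
Start at the table given by Lemma~\ref{lem:tensor} and apply this $d$ times. We reach a root with at least $(3/2)^{d^3}2^{-d}$ nonzero entries. For large $n$, this exceeds $(4N^{d+1})^{C+1}=2^{O(d^2)}$.
\end{IEEEproof}

\subsection{Chaining}

\begin{IEEEproof}[Proof of Theorem~\ref{th:gap}]
\emph{a) Construction.} Take $W$, $S$, and the prices from Lemma~\ref{lem:fold}, and identify the alphabet of each table $f$ with a subset $\Sigma_f\subseteq[S]$. Put $K=S^C$. Let $R$, the set of register values, have as its size the least power of two that is at least $2^{16}K$. Choose random maps $g_1,\dots,g_N:R\times[S]\to R$. Since $\log(|R|S)=O(d^7)$, which is at most $N-5$ for large $n$, Lemma~\ref{lem:hash} applies to these maps with $r=1$ and $L=K$.

A \emph{word} is a sequence $\omega=(f_1,s_1)\cdots(f_j,s_j)$, where each $f_i$ is a table of $W$ and $s_i\in[N]$. Its price is $P_\omega=P_{f_1}\cdots P_{f_j}$, and the empty word has price $1$. We \emph{keep} the words of price at most $S^2$. By~\eqref{eq:kraft},
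\[
\sum_\omega\frac1{P_\omega}=\sum_{j\ge0}\Big(N\sum_f\frac1{P_f}\Big)^j\le2,
\]
so at most $2S^2$ words are kept. Prefixes of kept words are kept, so a tree search lists them all.

The unknowns are vectors $w^{\omega,\rho}\in W$, one for each kept word $\omega$ and each $\rho\in R$. We group their entries into tables $U_{\omega,f}$ on $R\times\Sigma_f$, and write $\mu_\omega$ for the vector of their masses:
\[
U_{\omega,f}(\rho,a)=w^{\omega,\rho}_f(a),\qquad
\mu_\omega(\rho)=\mass(w^{\omega,\rho}).
\]
Whenever the extended word $\omega(f,s)$ is kept, we require
\begin{equation}\label{eq:chain}
\mu_{\omega(f,s)}=g_sU_{\omega,f}.
\end{equation}
The sum of $U_{\omega,f}$ equals that of $\mu_\omega$, which by~\eqref{eq:chain} and induction equals that of $\mu_\emptyset$. So the tables $U_{\omega,f}$ form a table system.

\emph{b) Parameters.} The system is constructed in time $2^{O(d^7)}$. It has $k\le2S^3$ tables and $m\le2S^2|R|S\le2^{18}S^{C+3}$ entries. Since $\eta C\ge7$, for large $n$ we get
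\[
m^{1-\eta}k\le2^{19}S^{C+6-\eta C}\le2^{19}S^{C-1}\le K.
\]

\emph{c) Solvable instances.} Let $w\in W$ be pure, with $w_f$ the unit table at $b_f$. Pick any $\rho_\emptyset\in R$, and put $\rho_{\omega(f,s)}=g_s(\rho_\omega,b_f)$. Set $w^{\omega,\rho}=w$ if $\rho=\rho_\omega$, and $w^{\omega,\rho}=0$ otherwise. Then $U_{\omega,f}$ is the unit table at $(\rho_\omega,b_f)$, and~\eqref{eq:chain} holds.

\emph{d) Unsolvable instances.} With probability at least $29/31>0.9$, the conclusion of Lemma~\ref{lem:fold} holds for $W$ and that of Lemma~\ref{lem:hash} holds for the maps $g_s$. Assume both, and suppose that some vector of nonzero mass has at most $K$ nonzero entries. Among the kept words that satisfy
\begin{equation}\label{eq:wide}
\|\mu_\omega\|_0\ge P_\omega^C,
\end{equation}
choose $\omega$ of largest price. Such words exist, because the empty word satisfies~\eqref{eq:wide}. Each $\rho$ with $\mu_\omega(\rho)\ne0$ accounts for a nonzero entry, so $P_\omega^C\le K=S^C$. Thus $P_\omega\le S$, and every extension $\omega(f,s)$ is kept.

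For each $\rho$ with $\mu_\omega(\rho)\ne0$, use Lemma~\ref{lem:fold} to select a table $f$ with $\|w^{\omega,\rho}_f\|_0\ge P_f^{C+1}$. Since $\sum_f2/P_f\le1$, some $f$ is selected by at least a fraction $2/P_f$ of these $\rho$. For this $f$,
\[
K\ge\|U_{\omega,f}\|_0\ge\frac2{P_f}\,P_\omega^C\,P_f^{C+1}=2(P_\omega P_f)^C.
\]
By Lemma~\ref{lem:hash} and~\eqref{eq:chain}, some $s$ has $\|\mu_{\omega(f,s)}\|_0\ge(P_\omega P_f)^C$. So $\omega(f,s)$ is a kept word that satisfies~\eqref{eq:wide} and has a larger price than $\omega$, a contradiction.
\end{IEEEproof}

\end{document}
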